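# How Much Can a Small Cluster Gain from Robust Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for Byzantine-robust clustered Federated Learning require each cluster to outnumber the Byzantine machines. We ask what the members of a smaller cluster can still gain from taking part. Consider $m$ machines, a fixed fraction of them Byzantine and omniscient, and an honest cluster of $M$ machines whose local solutions are sub-Gaussian in dimension $d\gg\log M$. The minimax error of the models returned to this cluster is a staircase. If $m^{1/(t+1)}\ll M\ll m^{1/t}$ for an integer $t$, it is asymptotically exactly $1-1/t$ times the error of training alone. The limit depends on neither the Byzantine fraction nor the number of clusters. The lower bound holds for all interactive protocols. A one-round algorithm attains it, in polynomial time for every fixed accuracy, without separation or initialization conditions. On the first step of the staircase, with $d\gg M$, we also determine the rate: the cluster is worth order $M^2/m$ machines instead of $M$.

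## 1 Introduction

Ghosh, Hong, Yin and Ramchandran [1] introduced a model of Federated Learning in which honest machines form clusters and $\alpha m$ of the $m$ machines are Byzantine. Their method collects the local empirical risk minimizers (ERMs), clusters them robustly, and trains one model per cluster. Under suitable conditions it matches an oracle that knows the clusters. One condition is that every cluster has more than $\alpha m$ members.

In a large fleet this excludes the users who most need personalization. With a million devices, one percent of them corrupted, it says nothing about a community of a hundred. List-decodable learning shows that the center can still *find* the model of an outnumbered cluster, among other candidates. Each member, however, has to be given one model. The data that could select it are the data whose ERM the member has already disclosed.

The adversary can exploit this. Suppose the honest ERMs are $\theta+\tau_1,\dots,\theta+\tau_M$. The adversary takes one more noise vector $\tau_0$ and sends
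$$\theta-\tau_0+\tau_i+\tau_j,\qquad 1\le i<j\le M .$$
Machine $i$ now lies in two clusters that look alike. One is centered at $\theta$. The other is centered at $\theta-\tau_0+\tau_i$ and has been built around that machine's own noise. For $M=100$, this takes $4950$ Byzantine machines and raises the error from $1\%$ to at least $50\%$ of the error of training alone.

Can a larger adversary take away the remaining half? We show that it gains asymptotically nothing more until it has order $M^3$ machines, and that this pattern repeats at every power of $M$.

### 1.1 Our contributions

We determine the limiting minimax error of the members of a small cluster, including its constant (Corollary 1). Collaboration removes a $1/t$ share of the error of training alone, where $t=\lfloor\log m/\log M\rfloor$, away from the transitions.

The main work is the upper bound, which must handle every arrangement of overlapping fake clusters. We run a random walk that alternates between machines and plausible clusters. A counting argument shows that its endpoint can be correlated with at most $t$ of its steps. A spectral argument turns this integer into the constant $1-1/t$.

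For $M\gg\sqrt m$, we give a semidefinite method that is order-optimal when $d\gg M$. Its leading constant is also optimal when all machines outside the cluster may be Byzantine (Theorem 3).

### 1.2 Related work

**Robust clustered Federated Learning:** Tao, Yang and Kulkarni [2] and Werner et al. [3] improve on [1] by reclustering during training. Both keep the number of Byzantine machines below the cluster size, and both assume separated clusters. Allouah et al. [4] study how much a client should collaborate under attack, assuming an honest majority.

**List-decodable learning:** Charikar, Steinhardt and Valiant [5] showed that a mean can be list-decoded when most points are outliers. Later work obtained faster algorithms [6] and treated mixtures with small components [7]. These results guarantee that a good candidate is on the list. Selecting it, as in the semi-verified model of [5], uses additional trusted data.

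**Adaptive adversaries:** The closest precedent is Steinhardt's work on semi-random planted clique [8]. There, a member of the clique can identify it only if its size is about the square root of the number of vertices or more. That lower bound also uses a symmetric system of overlapping groups, and our first threshold parallels his. The higher thresholds and the constants have no counterpart there. Canonne et al. [9] separate adaptive from oblivious adversaries in mean testing. Blanc and Valiant [10] show that the two are equivalent after a polynomial increase in sample size, which a cluster of given size cannot obtain.

**Tools:** Averages of a few points as candidate centers go back to Inaba, Katoh and Imai [11]. Our semidefinite relaxation is a weighted relative of that of Peng and Wei [12]. The walk is the familiar two-step walk on a set system, and the attack is indexed by the Johnson scheme.

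## 2 Problem setup

Each of $m$ machines holds $n$ data points. Of these machines, $\alpha m$ are Byzantine, and the rest form clusters with a common data distribution in each. Fix one cluster $\mathcal C$, of size $M\le(1-\alpha)m$ and with optimal parameter $\theta\in\mathbb R^d$. Write $y_i$ for the ERM reported by machine $i$. We use the sub-Gaussian model of [1, Assumption 6], centered at $\theta$.

**Assumption 1.** For $i\in\mathcal C$, $y_i=\theta+\tau_i$, where the $\tau_i$ are independent and $\mathbb E e^{\langle v,\tau_i\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

Typically $\sigma^2\propto1/n$. Nothing is assumed about the other clusters. As is standard [13], the adversary is omniscient: it knows the protocol, the distributions and the honest data.

A protocol knows $m$, $M$, $\sigma$ and the loss, but not $\mathcal C$. It returns a model $z_i$ to each machine. Its risk is
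$$\mathbb E\,\frac1M\sum_{i\in\mathcal C}\|z_i-\theta\|^2 .$$
The minimax risk $R$ is the infimum, over protocols, of the supremum of this quantity over learning problems satisfying Assumption 1, choices of $\mathcal C$, and adversaries.

Training alone has worst-case risk $\sigma^2d$. An oracle that is told $\mathcal C$ has worst-case risk $\sigma^2d/M$. We write $a\ll b$ for $a/b\to0$, and $\bar y_S$ for the average of $y_i$ over $i\in S$.

## 3 A modular algorithm for outnumbered clusters

The algorithm has one parameter $\delta\in(0,1)$. Set
$$\gamma=\delta^2/8,\qquad L=\lceil8/\gamma^2\rceil .$$
Lengths are measured in units of $\rho=(1+\gamma)\sigma\sqrt d$.

> **Algorithm 1.**
> 1. Collect the local ERMs $y_1,\dots,y_m$.
> 2. Describe all plausible clusters by linear inequalities.
> 3. Return models that minimize the worst error over plausible clusters.

### 3.1 Stage I: compute ERMs

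This stage is the same as in [1]. It is the only upload.

### 3.2 Stage II: describe the plausible clusters

A *candidate center* is an average $c=\bar y_A$ with $|A|=L$. A *plausible cluster* is a pair $(c,p)$, where $c$ is a candidate center and $p$ is a probability vector on $[m]$ such that:

- **(P1)** $p_i\le1/M$ for all $i$, and $p_i=0$ if $\|y_i-c\|>1$.
- **(P2)** For every $j$ with $\|y_j-c\|\le1$, the set $\{i:\langle y_i-c,\,y_j-c\rangle>\gamma\}$ has $p$-mass at most $L/M$.

For each $c$, these conditions define a polytope.

### 3.3 Stage III: hedge among the plausible clusters

The center minimizes
$$\Phi(z)=\max_{(c,p)\text{ plausible}}\ \sum_ip_i\|z_i-c\|^2\qquad\text{subject to }\|z_i-y_i\|\le1\text{ for all }i,$$
to additive accuracy $\delta^2$. If there is no plausible cluster, it returns $z_i=y_i$.

The function $\Phi$ is convex and $4$-Lipschitz on a domain of diameter $2\sqrt m$. A subgradient is obtained by solving at most $m^L$ linear programs. Projected subgradient descent therefore runs in polynomial time for fixed $\delta$.

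## 4 Main results

Proofs are in the appendix.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there are $\delta$ and $C_\varepsilon$, with $1/\delta$ and $C_\varepsilon$ polynomially bounded in $1/\varepsilon$, such that the following holds. Let $t\ge1$ be an integer, and suppose that Assumption 1 holds,
$$d\ge C_\varepsilon\log M\qquad\text{and}\qquad m\le M\,(M/C_\varepsilon)^t .$$
Then Algorithm 1 has risk at most $(1-1/t+\varepsilon)\,\sigma^2d$, even if every machine outside $\mathcal C$ is Byzantine.

The algorithm does not use $t$, $\alpha$ or the number of clusters. One run serves all clusters of size at least $M$, as one sees by averaging over their subsets of size $M$.

**Theorem 2.** Let $t\ge1$ and $1\le s\le M$ be integers with $M+\alpha m\ge s\binom{M+t-1}{t}$. Then, in every dimension,
$$R\ \ge\ \Big(1-\frac1t+\frac{s-1}{t(t+1)M}\Big)\sigma^2d .$$
This holds already for Gaussian mean estimation, with unlimited interaction, and with the other honest clusters identified in advance.

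**Corollary 1 (the staircase).** Fix $\alpha\in(0,1)$ and an integer $t\ge1$. Let $M\to\infty$ with $d\gg\log M$.

1. If $m^{1/(t+1)}\ll M\ll m^{1/t}$, then
$$\frac{R}{\sigma^2d}\longrightarrow1-\frac1t .$$
2. We have $R\le(1-1/t+o(1))\sigma^2d$ if and only if $m\ll M^{t+1}$.

Indeed, if $m\ll M^{t+1}$, Theorem 1 eventually applies for every $\varepsilon$. If $M^t\ll m$, Theorem 2 applies with $s=1$, because $\binom{M+t-1}{t}\le M^t$. If $m\ge cM^{t+1}$ along a subsequence, Theorem 2 applies there with $s$ proportional to $M$.

*Comparison with the oracle:* The oracle's relative error $1/M$ tends to zero for every growing cluster. Without the oracle, the limits are as follows.

| Cluster size | $\lim R/(\sigma^2d)$ |
|---|---|
| $m^{1/2}\ll M$ | $0$ |
| $m^{1/3}\ll M\ll m^{1/2}$ | $1/2$ |
| $m^{1/4}\ll M\ll m^{1/3}$ | $2/3$ |
| $m^{1/5}\ll M\ll m^{1/4}$ | $3/4$ |

**Remark 1 (hedging is necessary).** In the attack with $s=1$, each machine lies in $t$ equally likely clusters. For fixed $t$ and $d\gg\log M$, distinct centers are with high probability at squared distance at least $(2-o(1))\sigma^2d$. A method that gives each machine one of these centers therefore has risk at least $(2-2/t-o(1))\sigma^2d$. For $t\ge2$, this is no better than training alone.

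**Remark 2 (what the adversary must see).** For the staircase, it suffices that the adversary reads the honest ERMs of Stage I. It can replace $\theta$ by a draw from its posterior under the prior in Appendix B. This changes the square root of the lower bound by at most $\sigma\sqrt{2d/M}$.

Some such access is necessary. Suppose machine $i$ has an independent copy $y_i'=\theta+\tau_i'$ that the adversary never sees, and picks the candidate center $\hat c$ nearest to $y_i'$. Let $c_0$ be an average of $L$ honest reports. Comparing distances gives
$$\|\hat c-\theta\|\le\|c_0-\theta\|+2\max_{c\ne c_0}\Big\langle\tau_i',\frac{c-c_0}{\|c-c_0\|}\Big\rangle_+ .$$
The risk is then $O(\sigma^2(d/L+L\log m))$. For slowly growing $L$, this is $o(\sigma^2d)$ whenever $M\to\infty$ and $d\gg\log m$.

### 4.1 Distance to the oracle on the first step

For $M\gg\sqrt m$ the relative error vanishes, but more slowly than the oracle's.

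**Theorem 3.** Suppose $d\gg M$, $\alpha m\gg M$ and $m\ll M^2$. Then
$$(1-o(1))\,\alpha\,\frac{\sigma^2d\,m}{M^2}\ \le\ R\ \le\ (1+o(1))\,\frac{\sigma^2d\,m}{M^2},$$
and the upper bound is attained in polynomial time. If all machines outside $\mathcal C$ may be Byzantine, then $\alpha\to1$ and the two sides agree.

Thus the Byzantine machines multiply the variance term $\sigma^2d/M$ by a factor of order $m/M$.

## 5 Robust clustering

Both upper bounds follow from deterministic statements about an arbitrary list $y_1,\dots,y_m$.

### 5.1 Incoherent clusters

Call a set $S$ of $M$ indices *incoherent about* $\theta$ if
$$\|y_i-\theta\|\le1-\gamma/2\quad\text{and}\quad\langle y_i-\theta,\,y_j-\theta\rangle\le\gamma^2/8\qquad\text{for all distinct }i,j\in S .$$

**Theorem 4.** Given $\varepsilon\in(0,1)$, set
$$N=\lceil10/\varepsilon\rceil,\qquad\delta=\frac{\varepsilon}{30N^2},\qquad C=\frac{LN^2}{\gamma\delta}.$$
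Suppose $M\le m\le M(M/C)^t$ for an integer $t\ge1$. Then the output of Stages II and III satisfies
$$\frac1M\sum_{i\in S}\|z_i-\theta\|^2\le1-\frac1t+\varepsilon$$
simultaneously for all $S$ and $\theta$ such that $S$ is incoherent about $\theta$.

Only norms and pairwise inner products enter this statement. It therefore also covers anisotropic or slightly biased ERMs, with the unit $\rho$ chosen to match their error.

### 5.2 Clusters with small covariance

Let $r=m/M-1$. Let $Y$ and $Z$ be the matrices with rows $y_i$ and $z_i$. Let $\mathcal W$ be the set of positive semidefinite $m\times m$ matrices $W$ with
$$W_{ij}\ge0,\qquad\sum_{i,j}W_{ij}=1,\qquad\sum_jW_{ij}=MW_{ii}\ \text{ for all }i .$$
For $W\in\mathcal W$, let $D$ be the diagonal matrix of its row sums, and put
$$\Psi(Z,W)=\operatorname{tr}\big(Z^\top DZ-2Z^\top WY+Y^\top WY\big)-r\,\big\|Y^\top(D-W)Y\big\|_{\rm op}.$$

**Theorem 5.** The convex function $Z\mapsto\max_{W\in\mathcal W}\Psi(Z,W)$ has a minimizer. For every minimizer and every set $S$ of size $M$, with empirical covariance $\Sigma_S$,
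$$\frac1M\sum_{i\in S}\|z_i-\bar y_S\|^2\le\Big(\frac mM-1\Big)\|\Sigma_S\|_{\rm op}.$$

The inner maximum is a semidefinite program. The ellipsoid method therefore attains this bound up to an additive $\xi$, in time polynomial in the input size and $\log(1/\xi)$.

## 6 Conclusion and future work

A cluster that is vastly outnumbered still gains from Federated Learning, and its gain falls in discrete steps as the fleet grows. We have not determined the exact limit throughout the transition windows $m=\Theta(M^t)$. The exponent in the running time of Algorithm 1 is large, so it establishes tractability but is not a practical method. It would be interesting to reach the higher steps with a single semidefinite program, as Theorem 5 does for the first.

# Appendix

## A Theoretical guarantees for Algorithm 1

### A.1 Two facts about plausible clusters

**Lemma 1.** Suppose $L\le M$ and $S$ is incoherent about $\theta$. Then there is a plausible cluster $(c,p)$ with $p$ uniform on $S$ and $\|c-\theta\|\le\gamma/2$.

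*Proof.* Every $A\subseteq S$ with $|A|\ge L$ satisfies
$$\|\bar y_A-\theta\|^2\le1/|A|+\gamma^2/8\le\gamma^2/4 .$$
Take $c=\bar y_A$ for some $A\subseteq S$ of size $L$. Then (P1) holds by the triangle inequality.

For $\|v\|\le1$, let $H=\{i\in S:\langle y_i-c,v\rangle>\gamma\}$. If $|H|\ge L$, then $\gamma<\langle\bar y_H-c,v\rangle\le\gamma/2+\gamma/2$, a contradiction. Taking $v=y_j-c$ gives (P2). ∎

**Lemma 2.** Suppose $\pi:=L/(\gamma M)\le1$. Let $(c,p)$ be plausible and let $\mu=\sum_ip_iy_i$. Then $\|\mu-c\|\le\delta/2$. Moreover, for every $\|v\|\le1$,
$$p\{i:\langle y_i-\mu,v\rangle>\delta\}\le\pi .$$

*Proof.* Suppose $p(H)\ge\pi$, and let $\mu_H$ be the $p$-weighted mean of the reports in $H$. By (P1) and (P2),
$$\|\mu_H-c\|^2=\frac1{p(H)^2}\sum_{i,j\in H}p_ip_j\langle y_i-c,y_j-c\rangle\le\gamma+\frac{L}{Mp(H)}\le2\gamma=\frac{\delta^2}4 .$$
The choice $H=[m]$ proves the first claim. If the set $H$ in the second claim had mass at least $\pi$, we would get $\delta<\langle\mu_H-\mu,v\rangle\le\delta$. ∎

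### A.2 The random walk lemma

In the next lemma, $\omega$ is a random cluster and $X$ is a random member of it. The lemma bounds the member's uncertainty about the mean of its cluster.

**Lemma 3.** Fix $y_1,\dots,y_m\in\mathbb R^d$. Let $(\omega,X)$ be a random pair with finite range and $X\in[m]$, and put $\mu_\omega=\mathbb E[y_X\mid\omega]$. Let $\delta,\pi\in(0,1]$, and suppose that almost surely:

1. $\|y_X-\mu_\omega\|\le1$;
2. $\mathbb P(X=i\mid\omega)\le1/M$ for all $i$;
3. $\mathbb P(\langle y_X-\mu_\omega,v\rangle>\delta\mid\omega)\le\pi$ for all $\|v\|\le1$.

Then for all integers $t,N\ge1$,
$$\mathcal E:=\mathbb E\big\|\mu_\omega-\mathbb E[\mu_\omega\mid X]\big\|^2\le1-\frac1t+\frac2N+\eta,$$
where
$$\eta=N^2\Big(4\delta+N^2\pi+\frac mM(N\pi)^t\Big).$$

*Proof.* Define a Markov chain $X_0,\omega_1,X_1,\dots,\omega_N,X_N$ as follows. The start $X_0$ has the law of $X$. Draw $\omega_k$ from the law of $\omega$ given $X=X_{k-1}$. Then draw $X_k$ from the law of $X$ given $\omega=\omega_k$. Each pair $(\omega_k,X_k)$ has the law of $(\omega,X)$. Put
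$$U_k=y_{X_k}-\mu_{\omega_k},\qquad U=\sum_{k=1}^NU_k,\qquad V=\mathbb E\|U_k\|^2\le1 .$$
Given the history up to $\omega_k$, the step $U_k$ has mean zero and conditions 1–3 apply.

**Step 1: the endpoints remember few steps.** Let $v=v(X_0,X_N)$ be any function of the endpoints with $\|v\|\le1$. We claim that
$$\mathbb E\langle U,v\rangle_+^2\le t-1+V+\eta. \tag{1}$$

Let $H=\{k<N:\langle U_k,v\rangle>\delta\}$. Condition on $X_0=x_0$. Fix $x\in[m]$ and indices $k_1<\dots<k_t<N$, so that $v(x_0,x)$ is a fixed vector. By successive conditioning, using condition 3 at the times $k_j$ and condition 2 at time $N$,
$$\mathbb P\big(\langle U_{k_j},v(x_0,x)\rangle>\delta\text{ for all }j,\ X_N=x\ \big|\ X_0=x_0\big)\le\pi^t/M .$$
Summing over $x$ and the indices gives
$$\mathbb P(|H|\ge t)\le\frac mM(N\pi)^t .$$
Condition 3 also shows that, except with probability $N^2\pi$, we have $\langle U_j,U_k\rangle\le\delta$ for all $j<k$.

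Outside these two exceptional events, the quantity $Q=\|\sum_{k\in H\cup\{N\}}U_k\|$ satisfies
$$Q\le N,\qquad Q^2\le t-1+\|U_N\|^2+N^2\delta .$$
Since $\langle U,v\rangle\le Q+N\delta$, we obtain
$$\langle U,v\rangle_+^2\le t-1+\|U_N\|^2+4N^2\delta .$$
On the exceptional events we use $\|U\|\le N$. Taking expectations proves (1).

**Step 2: spectral notation.** For $\mathbb R^d$-valued functions on the support of $X$, write $(f,g)=\mathbb E\langle f(X),g(X)\rangle$. Let $P$ be the transition operator of $(X_k)$. Then
$$(f,Pg)=\mathbb E\big\langle\mathbb E[f(X)\mid\omega],\,\mathbb E[g(X)\mid\omega]\big\rangle .$$
Hence $P$ is self-adjoint, with eigenvalues in $[0,1]$.

Decompose the function $y:i\mapsto y_i$ into its eigencomponents $y^\lambda$, and set $\nu_\lambda=(1-\lambda)(y^\lambda,y^\lambda)$. Since $\mathbb E[\mu_\omega\mid X]=(Py)(X)$,
$$V=(y,y)-(y,Py)=\sum_\lambda\nu_\lambda,\qquad\mathcal E=(y,Py)-(Py,Py)=\sum_\lambda\lambda\nu_\lambda. \tag{2}$$

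**Step 3: the choice of direction.** Put
$$\phi=(I+P^N)^{-1}y,\qquad\zeta=\phi(X_N)-(P^N\phi)(X_0),\qquad G=\sum_\lambda\frac{1-\lambda^N}{1+\lambda^N}(y^\lambda,y^\lambda).$$
Because $(P^N\phi)(X_0)=\mathbb E[\phi(X_N)\mid X_0]$, we have
$$\mathbb E\|\zeta\|^2=(\phi,(I-P^{2N})\phi)=G .$$
Each $U_k$ is uncorrelated with functions of $X_0$. By the Markov property,
$$\mathbb E\langle U_k,\zeta\rangle=\mathbb E\langle U_k,(P^{N-k}\phi)(X_k)\rangle=\big((I-P)y,\,P^{N-k}\phi\big).$$
Summing over $k$ gives $\mathbb E\langle U,\zeta\rangle=((I-P^N)y,\phi)=G$.

Take $v=\zeta/\|\zeta\|$, with $v=0$ when $\zeta=0$. By Cauchy–Schwarz, $G\le(\mathbb E\langle U,v\rangle_+^2)^{1/2}G^{1/2}$. So (1) yields
$$G\le a+V,\qquad\text{where }a=t-1+\eta. \tag{3}$$

**Step 4: conclusion.** For $0\le\lambda<1$ we have $1-\lambda^N\ge N\lambda^N(1-\lambda)$, and therefore
$$\frac{1+\lambda^N}{1-\lambda^N}\le1+\frac2{N(1-\lambda)} .$$
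It follows that $G\ge\sum_\lambda\nu_\lambda/(1-\lambda+2/N)$. By Cauchy–Schwarz, (2) and (3),
$$V^2\le G\sum_\lambda\nu_\lambda\Big(1-\lambda+\frac2N\Big)\le(a+V)\Big(V-\mathcal E+\frac{2V}N\Big).$$
Rearranging and using $V\le1$,
$$\mathcal E\le\frac{aV}{a+V}+\frac{2V}N\le\frac a{a+1}+\frac2N\le1-\frac1t+\eta+\frac2N .\qquad∎$$

### A.3 Proof of Theorem 4

The hypothesis implies $M\ge C\ge L$. With $\pi=L/(\gamma M)$, we have
$$N^2\pi=\frac{\delta C}M\le\delta,\qquad\frac mM(N\pi)^t\le\Big(\frac MC\cdot\frac{\delta C}M\Big)^t\le\delta .$$
Hence $\eta\le6N^2\delta=\varepsilon/5$. Also $2/N\le\varepsilon/5$. Put $h=\min\{1,\,1-1/t+2\varepsilon/5\}$.

We may assume that an incoherent set exists, so that plausible clusters exist by Lemma 1. In the definition of $\Phi$, it suffices to let $p$ range over the vertices of the polytopes. This leaves finitely many pairs $\omega=(c_\omega,p^\omega)$. By the minimax theorem (Lemma 5), there is a distribution on these pairs such that, with $X\sim p^\omega$,
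$$\min_z\Phi(z)=\min_z\mathbb E\|z_X-c_\omega\|^2 .$$
The unconstrained minimizer on the right is $z_i=\mathbb E[c_\omega\mid X=i]$. By (P1) it satisfies $\|z_i-y_i\|\le1$, so the constraint may be ignored there.

By (P1) and Lemma 2, the points $y_i/(1+\delta/2)$ satisfy the hypotheses of Lemma 3. For these points $\mathcal E\le h$, where the bound $\mathcal E\le1$ comes from (2). Choosing $z_i=\mathbb E[\mu_\omega\mid X=i]$ and using $\|\mu_\omega-c_\omega\|\le\delta/2$ gives
$$\sqrt{\min\Phi}\le(1+\delta/2)\sqrt h+\delta/2\le\sqrt h+\delta .$$
The output of Stage III therefore satisfies $\sqrt{\Phi(z)}\le\sqrt h+2\delta$.

If $S$ is incoherent about $\theta$, Lemma 1 now gives
$$\Big(\frac1M\sum_{i\in S}\|z_i-\theta\|^2\Big)^{1/2}\le\sqrt{\Phi(z)}+\frac\gamma2\le\sqrt h+3\delta .$$
The square of the right side is at most $h+15\delta\le1-1/t+\varepsilon$. ∎

### A.4 Proof of Theorem 1

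Use the parameters of Theorem 4 for accuracy $\varepsilon/2$. We have $(1-\gamma/2)\rho\ge(1+\gamma/4)\sigma\sqrt d$. Lemma 6 therefore gives
$$\mathbb P\big(\|\tau_i\|>(1-\gamma/2)\rho\big)\le e^{-\gamma^2d/32}.$$
For $i\ne j$, condition on $\tau_j$ with $\|\tau_j\|\le\rho$. The Chernoff bound gives
$$\mathbb P\big(\langle\tau_i,\tau_j\rangle>\gamma^2\rho^2/8\ \big|\ \tau_j\big)\le e^{-\gamma^4d/128}.$$
Take $C_\varepsilon\ge C$ to be a sufficiently large polynomial in $1/\varepsilon$. By a union bound, $\mathcal C$ is then incoherent about $\theta$, in units of $\rho$, with probability at least $1-M^{-2}$.

On this event, the error is at most $(1+\gamma)^2(1-1/t+\varepsilon/2)\sigma^2d$, whatever the other machines report. In all cases $\|z_i-\theta\|\le\rho+\|\tau_i\|$, and Lemma 6 gives $\mathbb E(\rho+\|\tau_i\|)^4=O(\sigma^4d^2)$. By Cauchy–Schwarz, the complementary event contributes $O(\sigma^2d/M)$ to the risk. Since $\gamma\le\varepsilon/100$ and $M\ge C_\varepsilon$, the theorem follows. ∎

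## B Lower bounds

### B.1 The attack

Consider the squared loss with data from $\mathcal N(\theta,n\sigma^2I)$. The ERM is the sample mean $y_i\sim\mathcal N(\theta,\sigma^2I)$. The residuals are independent of $y_i$, and their law does not depend on $\theta$.

A Byzantine machine can therefore choose any $y_i$, attach fresh residuals, and follow the protocol on the resulting data. The output of any protocol is then a randomized function of $(y_1,\dots,y_m)$, and it suffices to consider such functions.

**Lemma 4.** Let $1\le k\le M$, $\ell=\lfloor M/k\rfloor$ and $e=M-k\ell$. Let $\mathcal B$ be a nonempty family of $t$-subsets of $[k+t]$, and put
$$\mathcal A=\{B\cup\{a\}:B\in\mathcal B,\ a\in[k+t]\setminus B\}.$$
Let $\deg A$ be the number of members of $\mathcal B$ contained in $A$. If $\ell|\mathcal A|+e|\mathcal B|\le M+\alpha m$, then
$$R\ge\frac kM\,\mathbb E\Big[1-\frac1{\deg(B\cup\{a\})}\Big]\sigma^2d,$$
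where $B$ is uniform in $\mathcal B$ and $a$ is uniform outside $B$.

*Proof.* Let $g_1,\dots,g_{k+t}$ be independent $\mathcal N(0,\sigma^2I/\ell)$ vectors, and write $g_A=\sum_{a\in A}g_a$. All vectors $\xi$ below are further independent $\mathcal N(0,\sigma^2I)$ vectors. Assign reports as follows.

- Each $A\in\mathcal A$ has a block of $\ell$ machines. They report $g_A+\xi_{A,j}-\bar\xi_A$, where $\bar\xi_A$ is the average of $\xi_{A,1},\dots,\xi_{A,\ell}$.
- Each $B\in\mathcal B$ has $e$ machines of its own. They report $g_B+\xi_{B,j}$.
- All remaining machines, including the other honest clusters, have a fixed law independent of these vectors.

For $B\in\mathcal B$, let $\mathcal C_B$ consist of the $k$ blocks $B\cup\{a\}$ and the $e$ machines of $B$. It has $M$ members.

In the block $A=B\cup\{a\}$, the reports minus $g_B$ are $g_a+\xi_{A,j}-\bar\xi_A$. These are independent $\mathcal N(0,\sigma^2I)$ vectors, since the mean of a Gaussian sample is independent of its residuals. Different blocks of $\mathcal C_B$ use different $a\notin B$. Thus, given $g_B$, the reports in $\mathcal C_B$ are i.i.d. $\mathcal N(g_B,\sigma^2I)$.

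Consequently, for each $B$, this one joint law arises from a legitimate instance with $\mathcal C=\mathcal C_B$ and a Gaussian prior on $\theta=g_B$. The other machines of the construction, at most $\alpha m$ in number, are Byzantine. They sample their reports from the conditional law given $\theta$ and the honest reports. Averaging over $B$, the worst-case risk of any protocol is at least
$$\frac1{M|\mathcal B|}\,\mathbb E\sum_{B\in\mathcal B}\sum_{i\in\mathcal C_B}\|z_i-g_B\|^2 .$$

A machine in block $A$ lies in $\deg A$ of the clusters. Their centers are $g_A-g_a$ for distinct $a$. The sum of squared distances from any point to these centers is at least the corresponding sum from their average, whose expectation is $(\deg A-1)\sigma^2d/\ell$. The risk is therefore at least
$$\frac{\sigma^2d}{M|\mathcal B|}\sum_{A\in\mathcal A}(\deg A-1).$$
There are $k|\mathcal B|$ pairs $(B,a)$, and each $A$ arises from $\deg A$ of them. This gives the stated bound. ∎

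### B.2 Proof of Theorem 2

Take $k=M$, so that $\ell=1$ and $e=0$. Let $\mathcal B$ consist of the $t$-subsets of $[M+t]$ that meet $[s]$. Every $A\in\mathcal A$ meets $[s]$, so $|\mathcal A|\le s\binom{M+t-1}t$.

We have $\deg A=t$ if $|A\cap[s]|=1$, and $\deg A=t+1$ otherwise. Given any $B$, the set $B\cup\{a\}$ falls in the second case with probability at least $(s-1)/M$. Lemma 4 gives the claim. ∎

## C The first step

### C.1 Proof of Theorem 5

For $|S|=M$, the matrix $W_S=\mathbf 1_S\mathbf 1_S^\top/M^2$ lies in $\mathcal W$, and
$$\Psi(Z,W_S)=\frac1M\sum_{i\in S}\|z_i-\bar y_S\|^2-r\|\Sigma_S\|_{\rm op}.$$
In particular $\max_W\Psi(Z,W)$ is coercive and has a minimizer. It remains to show that the minimum is at most zero. The function $\Psi$ is convex in $Z$ and concave in $W$, and $\mathcal W$ is compact. By Lemma 5, it suffices to find, for each $W$, some $Z$ with $\Psi(Z,W)\le0$.

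Delete the indices with $D_{ii}=0$, whose rows and columns vanish. The matrix $D^{-1/2}WD^{-1/2}$ is positive semidefinite and similar to a stochastic matrix. Its diagonal entries equal $1/M$. Its eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ therefore satisfy $\sum_{l\ge2}\lambda_l\le r$.

Let $o_l$ be orthonormal eigenvectors, and put $a_l=Y^\top D^{1/2}o_l$. Then
$$Y^\top(D-W)Y=\sum_l(1-\lambda_l)a_la_l^\top .$$
Hence each $(1-\lambda_l)\|a_l\|^2$ is at most the operator norm of this matrix. For $Z=D^{-1}WY$, the trace term in $\Psi$ equals
$$\sum_{l\ge2}\lambda_l(1-\lambda_l)\|a_l\|^2\le r\,\|Y^\top(D-W)Y\|_{\rm op}.\qquad∎$$

### C.2 Proof of Theorem 3

Let $T$ be the $M\times d$ matrix with rows $\tau_i$. Then $\|\Sigma_{\mathcal C}\|_{\rm op}\le\|T\|_{\rm op}^2/M$, and $\mathbb E\|\bar y_{\mathcal C}-\theta\|^2\le\sigma^2d/M$. By Theorem 5 and Lemma 7,
$$\sqrt R\le\sigma\sqrt{d/M}\,\big(1+(1+o(1))\sqrt r\big).$$
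Since $r\to\infty$, this is the upper bound.

For the lower bound, apply Lemma 4 with $t=1$ and with $\mathcal B$ the family of all singletons in $[k+1]$. Every degree is $2$, so $R\ge\sigma^2dk/(2M)$. The number of machines used is
$$\ell\binom{k+1}2+e(k+1)=\frac{(k+1)(M+e)}2\le\frac{(k+1)(M+k)}2 .$$
Since $M\ll\alpha m\ll M^2$, we may take $k=(2-o(1))\,\alpha m/M$. ∎

## D Technical lemmas

**Lemma 5 ([15]).** Let $f(z,w)$ be continuous, convex in $z$ and concave in $w$, on a product of convex subsets of Euclidean spaces. If the domain of $w$ is compact, then $\inf_z\max_wf=\max_w\inf_zf$.

**Lemma 6 ([14]).** Suppose $\tau\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle v,\tau\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Then for all $x>0$,
$$\mathbb P\big(\|\tau\|>\sigma(\sqrt d+\sqrt{2x})\big)\le e^{-x}.$$

**Lemma 7.** Under Assumption 1, if $d\gg M$, then $\mathbb E\|T\|_{\rm op}^2\le(1+o(1))\sigma^2d$.

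*Proof.* For each unit vector $b\in\mathbb R^M$, the vector $T^\top b$ satisfies the hypothesis of Lemma 6. For $u\in(0,1)$, the unit sphere has a $u$-net of size at most $(3/u)^M$. The maximum of $\|T^\top b\|$ over this net is at least $(1-u)\|T\|_{\rm op}$. A union bound and integration give
$$\big(\mathbb E\|T\|_{\rm op}^2\big)^{1/2}\le\frac\sigma{1-u}\Big(\sqrt d+\sqrt{2M\log(3/u)+2}\Big).$$
Take $u=M/d$. ∎
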